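\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\title{Eviction-Free Flow Control for LLM Inference\\ with an Order-Optimal Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server for a large language model (LLM) must admit requests without knowing how large their key-value caches will grow. Dong and Cao proved that limiting the admission rate stabilizes such a server when output lengths are known. For unknown lengths they bounded the expected number of memory overflows. We give a flow-control policy for unknown lengths that never overflows and never evicts, and we compute its stability threshold exactly. If the memory holds $M$ tokens and no request exceeds $L$ tokens, the policy is stable at every load up to $(\sqrt M-\sqrt L)^2$. It does not need the length distribution. The margin of order $\sqrt{ML}$ is optimal in the worst case for all $M>L\ge16$, even among policies that know the distribution and may evict. A variant that knows only $M$ and $L$ sustains the same load on arbitrary request sequences.
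\end{abstract}

\section{Introduction}
An LLM server decodes many requests in a batch, and each request keeps a key-value (KV) cache in GPU memory. The cache grows by one token in every decoding step until the response ends, at a time that is not known beforehand. A batch that fits now may therefore stop fitting a few steps later. Reserving the maximum length for every request prevents this but can leave most of the memory unused. Admitting more requests leads to evictions, which discard work.

Dong and Cao \cite{dc} study this trade-off through flow control, that is, a budget on the number of requests activated in each time slot. A request with prompt length $l$ and output length $o$ has workload $w=lo+o(o+1)/2$, its memory summed over its lifetime. They show that no policy is stable if the \emph{load}, the mean workload arriving per slot, exceeds the memory $M$. They also prove two positive results. With known output lengths, and classes of arrival rate $\lambda_k$ and workload $w_k$, their policy is stable if $\sum_kb_kw_k<M$ for some integers $b_k>\lambda_k$ \cite[Theorem 3.3]{dc}. With unknown lengths $l,o\le C$, budgets at most $A$, and memory slack $\epsilon M$, the expected number of overflows in $T$ slots is at most
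\begin{equation}\label{eq:dc}
T\exp\Big(-\frac{\epsilon^2M^2}{2(A^2+A)C^3}\Big)
\end{equation}
\cite[Theorem 3.6]{dc}. The second result does not assert stability, and its bound grows linearly in $T$.

We obtain the conclusions of the first theorem, stability and no overflow, in the setting of the second. We add one rule to flow control: a request may advance only if the memory charged to \emph{all the other} requests is at most a threshold. A request that fails the test keeps its cache and waits, as the model of \cite{dc} permits. Because the test ignores the request's own size, the system cannot deadlock, and its stationary law under a full queue has a product form. We prove the following results, where $L$ bounds $l+o$.

\begin{itemize}
\item Our policy never overflows or evicts, and its stability threshold is given by an exact formula. With a budget computed from the arrival rate, $M$ and $L$, it is stable for every length distribution whose load is at most $(\sqrt M-\sqrt L)^2=M-2\sqrt{ML}+L$ (Theorem \ref{thm:main}).
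\item For all $M>L\ge16$ there is a length distribution for which every policy is unstable at loads above $M-c\sqrt{ML}$, where $c>0$ is an absolute constant (Proposition \ref{prop:lower}). The worst-case margin is thus $\Theta(\sqrt{ML})$ uniformly in both parameters, and eviction cannot improve its order.
\item The load $(\sqrt M-\sqrt L)^2$ remains sustainable without eviction when arrival times and lengths form an arbitrary sequence, about which the policy knows only $L$ (Theorem \ref{thm:arb}).
\end{itemize}

\subsection{Related Work}
\paragraph{LLM Inference.} Jaillet et al.\ \cite{jaillet} and Ao et al.\ \cite{ao25} introduced scheduling models with growing KV caches. Nie, Si and Zhou \cite{nie} prove stability at loads below $M-L$ when a cache can be swapped to the CPU at no cost. In the model of \cite{dc}, which we use, a request that leaves memory loses its progress. Proposition \ref{prop:lower} shows that a margin of order $L$ is then impossible in general. For identical requests of known length, staggered starts do lose less than $L$; see Feng, Yang and Zhang \cite{feng} and Wu et al.\ \cite[Lemma 2]{wu}. The papers \cite{feng,feng2} also treat unknown lengths, with competitive ratios for latency as the objective.

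Ao et al.\ \cite{ao26} show in a deterministic model that greedy admission can lose about half of the throughput through cycles of eviction. They relate the instability to the roots of a survival polynomial and propose rate limits as a remedy. Our impossibility proof uses a root of such a polynomial. The principle that a zero of this kind limits every feedback controller is classical in minimum-variance control \cite{astrom}.

\paragraph{Queueing Theory.} Our throughput formula is a relative of Erlang's formula for loss systems \cite{kelly}. Preserving a product form by suspending some services is an established technique \cite{bvd,vandijk}. The observation we use, that an update constrained only by the other coordinates preserves a product measure, underlies kinetically constrained models \cite{ht}. Keeping enough memory for one job to finish is the idea of Dijkstra's banker's algorithm \cite{dijkstra}. Our stability condition resembles square-root staffing \cite{hw}, although it involves no limit. The input model of Section \ref{sec:arb} follows adversarial queueing theory \cite{borodin}.

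\section{Model and Problem Formulation}
\subsection{Problem Formulation}
Time runs in slots $t=1,2,\dots$, and the system starts empty. A request has an integer prompt length $l\ge0$ and an integer output length $o\ge1$. The requests $\mathcal A_t$ that arrive in slot $t$ join a waiting queue $\mathcal Q$. The scheduler may activate waiting requests and evict active ones. An evicted request returns to the queue and must start again. The scheduler then chooses a subset $\mathcal S_t$ of the active requests, each of which generates one token. We call the other active requests \emph{paused}.

An active request that has generated $j$ tokens by the end of a slot holds $l+j$ units of memory in that slot, whether or not it is paused. The total $U_t$ must not exceed the integer $M$. A request releases its memory at the end of the slot in which it generates token $o$, and only then does the scheduler learn $o$. Its workload is
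\[
w=\sum_{j=1}^o(l+j)=lo+\tfrac12o(o+1).
\]

\begin{assumption}\label{as:size}
Every request satisfies $l+o\le L$, for a known integer $L<M$.
\end{assumption}

In particular $1\le w\le L^2$. The bound $l,o\le C$ of \cite{dc} corresponds to $L=2C$. Except in Section \ref{sec:arb}, we also assume the following.

\begin{assumption}\label{as:iid}
The numbers $|\mathcal A_t|$ are i.i.d.\ with mean $\lambda>0$ and finite variance. Independently of them, the pairs $(l,o)$ are i.i.d.\ with law $\nu$.
\end{assumption}

We write $\bar w=\E_\nu[w]$, so the load is $\lambda\bar w$.

\subsection{Evaluation Metrics}
\paragraph{Stability.} Let $N_t$ be the number of requests that have arrived but are unfinished at the end of slot $t$. A policy is \emph{stable} if $\sup_t\E N_t<\infty$, and \emph{unstable} if $\liminf_t\E N_t/t>0$. Its \emph{margin} is $M$ minus the supremum of the loads at which it is stable.

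\paragraph{Safety.} A policy is \emph{eviction-free} if on every sample path it keeps $U_t\le M$ and never evicts or drops a request.

\section{Methodology}
We first describe the policy. We then determine the order of the best worst-case margin for i.i.d.\ inputs, and finally remove the stochastic assumptions. All proofs are in Appendix \ref{app}.

\subsection{Flow Control with a Memory Gate}
The policy keeps a \emph{ledger} with an entry $e$ for each active request. The entry is charged $f_e=l+j$, where $j\ge1$ is the number of tokens generated or scheduled so far. When a request completes, its memory is released as usual, but its entry keeps the charge $l+o$ until the policy deletes it. Let $V$ be the total charge and $F$ the largest charge, with $F=0$ for an empty ledger. Put
\[
H=M-L.
\]

In each slot the policy draws a threshold $h\le H$ and a Poisson number of admission \emph{tickets}, which are entries of charge zero. It visits all entries once, in random order. An entry \emph{passes the gate} if the other entries have total charge at most $h$ at that moment. Algorithm \ref{alg} gives the details. The tickets play the role of the activation budget of \cite{dc}, and the gate replaces their eviction step. The work per slot is linear in the number of entries.

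\begin{algorithm}[t]
\caption{Eviction-Free Flow Control with Unknown Output Length}\label{alg}
\footnotesize
\begin{algorithmic}
\State \textbf{Input:} memory $M$; size bound $L$; mean budget $b>0$. The queue and the ledger start empty.
\For{$t=1,2,\dots$}
 \State Append $\mathcal A_t$ to $\mathcal Q$ and set $\mathcal S_t\gets\emptyset$
 \State Draw $h$ uniformly from $\{V-F,\dots,H\}$
 \State Add $B_t\sim\mathrm{Poisson}(b)$ tickets to the ledger
 \For{each entry $e$, in uniformly random order}
  \If{$V-f_e\le h$} \Comment{$V$ includes the changes already made in this slot}
   \If{$e$ is a ticket and $\mathcal Q\neq\emptyset$}
    \State Activate the head of $\mathcal Q$, assign it to $e$, add it to $\mathcal S_t$, and set $f_e\gets l+1$
   \ElsIf{$e$ belongs to an unfinished request}
    \State Add the request to $\mathcal S_t$ and set $f_e\gets f_e+1$
   \ElsIf{$e$ belongs to a completed request}
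    \State Delete $e$
   \EndIf
  \EndIf
 \EndFor
 \State Discard the unused tickets, and generate one token for each request in $\mathcal S_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Unknown Output Length}
We begin with a limit on all policies. It sharpens the necessary condition $\lambda\bar w\le M$ of \cite[Proposition 3.5]{dc} for a particular distribution.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For all integers $M>L\ge16$ there is a law $\nu$ supported on $\{l+o\le L\}$ such that, under Assumption \ref{as:iid}, every policy is unstable whenever
\[
\lambda\bar w>M-c\sqrt{ML}.
\]
This includes randomized policies that know $\nu$ and may both pause and evict.
\end{proposition}

To analyze Algorithm \ref{alg}, consider the \emph{saturated system}, whose queue holds an infinite i.i.d.\ sequence of requests with law $\nu$. Describe the ledger at the end of a slot by the numbers $x=(x_{l,o,j})$ of entries with lengths $(l,o)$ and progress $j$, where $\nu(l,o)>0$ and $1\le j\le o$. The coordinate $o$ is used only in the analysis. Let $\xi$ be a random ledger whose coordinates are independent, with $\xi_{l,o,j}\sim\mathrm{Poisson}(b\nu(l,o))$. This is the steady state that the tickets would produce with unlimited memory, and $\E V(\xi)=b\bar w$. Define
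\begin{equation}\label{eq:theta}
\theta(b)=b\,\frac{\E\big(H+1-V(\xi)\big)^+}{\E\big(H+1-V(\xi)+F(\xi)\big)^+}.
\end{equation}

\begin{proposition}\label{prop:product}
Under Assumption \ref{as:size}, the ledger of the saturated system is a finite Markov chain with the unique stationary law
\begin{equation}\label{eq:pi}
\pi(x)\ \propto\ \Prob(\xi=x)\,\big(H+1-V(x)+F(x)\big)^+.
\end{equation}
Under $\pi$, the mean number of activations per slot is $\theta(b)$. For each $(l,o,j)$, the mean number of such entries that pass the gate in a slot is at least $\theta(b)/b$ times the mean number present.
\end{proposition}

Our main theorem shows that $\theta(b)$ is the stability threshold of the policy and bounds it uniformly in $\nu$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:size} and \ref{as:iid} hold. For every $b>0$, Algorithm \ref{alg} is eviction-free. It is stable if $\lambda<\theta(b)$ and unstable if $\lambda>\theta(b)$. If $b\bar w\le M$, then
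\begin{equation}\label{eq:eff}
\theta(b)\ge b\Big(1-\frac{L}{M+1-b\bar w}\Big).
\end{equation}
In particular, with $b=\lambda/(1-\sqrt{L/M})$ the algorithm is stable whenever
\begin{equation}\label{eq:main}
\lambda\,\E\Big[lo+\frac12(o+o^2)\Big]\le\big(\sqrt M-\sqrt L\big)^2.
\end{equation}
\end{theorem}

Condition \eqref{eq:main} is a provisioning rule: memory $\rho+2\sqrt{\rho L}+L$ suffices for load $\rho$. By Proposition \ref{prop:lower}, the order of the square-root term cannot be reduced. Pauses are also infrequent. With the stated budget and under \eqref{eq:main}, we have $\theta(b)/b>1-\sqrt{L/M}$. So even in the saturated system, active requests are paused for less than a fraction $\sqrt{L/M}$ of their time on average.

\subsection{Arbitrary Request Sequences}\label{sec:arb}
We now drop Assumption \ref{as:iid}. Fix any sequence of requests, with finitely many arrivals in each slot and with output lengths hidden from the scheduler. Let $I(s,t)$ be the workload arriving in slots $s+1,\dots,t$, and put
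\[
R=(\sqrt M-\sqrt L)^2,\qquad Z_t=\max_{0\le s\le t}\big\{I(s,t)-R(t-s)\big\}.
\]
Thus $Z_t$ is the backlog of an ideal server that removes $R$ units of workload per slot.

\begin{theorem}\label{thm:arb}
For all $M>L$ there are an eviction-free randomized policy and a finite constant $K(M,L)$, both depending only on $M$ and $L$, with the following property. For every request sequence satisfying Assumption \ref{as:size} and every $t$, the total workload $W_t$ of the requests unfinished at the end of slot $t$ satisfies
\[
\E W_t\le Z_t+K(M,L).
\]
\end{theorem}

In particular, the policy is stable whenever $I(s,t)\le R(t-s)+\sigma$ for all $s\le t$ and some constant $\sigma$. By conditioning, it is stable for every random input that is independent of its coins and has $\sup_t\E Z_t<\infty$. Arrival rates and length distributions may therefore drift or be correlated. The policy shuffles its backlog, estimates the mean workload from a sample, and runs Algorithm \ref{alg} with the resulting budget.

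\section{Numerical Illustration}
We evaluate the bounds to show their scale; no simulation is involved. Condition \eqref{eq:main} guarantees the following fractions of the upper limit $M$, rounded down.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$M/L$ & 10 & 50 & 100 & 400 & 10000\\
\midrule
Guaranteed load divided by $M$ & 0.46 & 0.73 & 0.81 & 0.90 & 0.98\\
\bottomrule
\end{tabular}
\end{center}
Take $M=10^6$ and $l,o\le C=10^4$. The known-length condition of \cite{dc} fails at every arrival rate once some class has $o\ge1414$, because that class has $b_kw_k\ge w_k>M$. Since $A\ge1$, the bound \eqref{eq:dc} is at least $Te^{-1/4}>0.77\,T$ for every choice of budget. Theorem \ref{thm:main} gives stability with no overflow at all loads up to $0.73M$.

\section{Discussion}
Without knowledge of output lengths, the worst-case stability margin is $\Theta(\sqrt{ML})$. This order can be reached without eviction, swapping or length prediction. When lengths are known and little is lost by rounding the rates up to integers, the condition of \cite[Theorem 3.3]{dc} can allow a higher load than \eqref{eq:main}. Proposition \ref{prop:lower} shows that a comparable guarantee cannot hold for all distributions when lengths are hidden.

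Two questions remain open. We have not determined the best constant in front of $\sqrt{ML}$. Also, our backlog bounds rest on a crude mixing estimate and are exponentially large in $M$ and $L$, so they establish stability but give no practical bound on waiting times. A polynomial mixing bound for the ledger would give polynomial backlog bounds.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:lower}}
We construct a weighted sum of future memory use to which each new request contributes zero in expectation. Admission decisions cannot cancel the fluctuations of this sum, so the fluctuations must be paid for with idle or wasted memory. In this proof $c_1,c_2,\dots$ are positive absolute constants.

\paragraph{Step 1: the distribution.} Let $k=\lfloor L/16\rfloor\ge L/32$, and put
\[
z=2^{-1/(15k)}e^{\mathrm i\pi/(2k)},\qquad\beta=\frac1{1-z},\qquad\Phi(o)=\sum_{j=1}^o(k+j)z^{j-1}.
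\]
We have $1/k\le\sin(\pi/(2k))\le|1-z|\le|\log z|\le2/k$, so $k/2\le|\beta|\le k$. Multiplying the sum by $1-z$ gives
\[
-\Phi(o)/\beta=oz^o-(k+\beta)(1-z^o).
\]
Take $o=mk$ with $m\in\{12,13,14,15\}$. The first term on the right is $mk2^{-m/15}\mathrm i^m$, of modulus between $6k$ and $15k$. The second has modulus at most $4k$. Hence
\begin{equation}\label{eq:phi}
k^2\le|\Phi(mk)|\le19k^2,
\end{equation}
and the angle between $-\Phi(mk)/\beta$ and $\mathrm i^m$ is at most $\arcsin(2/3)<\pi/4$. The numbers $\mathrm i^m$ are $1,\mathrm i,-1,-\mathrm i$. Every nonzero vector in the plane therefore has negative inner product with one of the four points $-\Phi(mk)/\beta$, so their convex hull contains $0$.

We can thus choose $\nu$ with $l=k$, $o\in\{12k,13k,14k,15k\}$ and $\E\Phi(o)=0$. Every request has $l+o\le16k\le L$ and $w\le240k^2$.

\paragraph{Step 2: removing pauses and evictions.} Fix a policy and a horizon $T$. A \emph{run} of a request lasts from an activation to the next eviction or completion, or to the horizon. Let $u(t)$ be the memory of a request in slot $t$, set to zero outside $1\le t\le T$. Its \emph{waste} is
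\[
e=\sum_tu(t)-w\,\ind\{\text{it completes by }T\}\ge0.
\]
Let $D$ be the total workload of the requests completed by $T$. Then
\begin{equation}\label{eq:deficit}
MT-D=\sum_{t=1}^T(M-U_t)+\sum_{\text{requests}}e.
\end{equation}

Call a request \emph{marked} if it generates its $k$th token by slot $T$. If this first happens in slot $\tau+k-1$, define its ideal profile by
\[
\tilde u(t)=(k+t-\tau+1)\,\ind\{\tau\le t<\tau+o\}.
\]
For an unmarked request put $\tilde u=0$. We claim that $\sum_t|u(t)-\tilde u(t)|\le481e$. There are three cases.
\begin{itemize}
\item If the request is unmarked, the sum equals $e$.
\item Suppose that the run in which it is marked does not complete by $T$. This run is wasted and includes $k$ tokens, so $e\ge k^2$. The sum is at most $e+2w\le481e$.
\item Suppose that this run completes by $T$ and has $d$ paused slots. Let $e'$ be the total memory used by earlier runs, so that $e\ge e'+kd$. The run covers the $o\le15k$ slots of the ideal profile, and in each of them $|u-\tilde u|\le d$. It has $d$ further slots, in which $u\le16k$. The sum is at most $e'+31kd\le31e$.
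\end{itemize}
Let $\tilde U_t$ be the sum of the ideal profiles and let $M_t=M\ind\{1\le t\le T\}$. The claim and \eqref{eq:deficit} give $\sum_{t\in\mathbb Z}|\tilde U_t-M_t|\le481(MT-D)$. Consequently, the variables $Y_s=\sum_{t\ge s}z^{t-s}(\tilde U_t-M_t)$ satisfy
\begin{equation}\label{eq:Yupper}
\sum_{s\in\mathbb Z}|Y_s|\le\frac{481(MT-D)}{1-|z|}.
\end{equation}

\paragraph{Step 3: fluctuations.} Number the marked requests $1,\dots,n$ in order of marking, breaking ties by order of arrival. Note that $n\le MT$, and put $\tau_i=\infty$ for $i>n$. Since $o>k$, nothing that the scheduler observes depends on the output length of a request before it is marked. We may therefore draw an i.i.d.\ sequence $o_1,o_2,\dots$ and give length $o_i$ to the $i$th marked request. Let $\mathcal G_i$ be generated by the arrival counts, the policy's coins and $o_1,\dots,o_i$. Then $\tau_i$ is $\mathcal G_{i-1}$-measurable and $o_i$ is independent of $\mathcal G_{i-1}$.

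Fix $s\in\mathbb Z$. The requests with $\tau_i\ge s$ contribute to $Y_s$ the amount
\[
S_s=\sum_id_i,\qquad d_i=\ind\{s\le\tau_i<\infty\}\,z^{\tau_i-s}\,\Phi(o_i).
\]
The $d_i$ are martingale differences because $\E\Phi(o)=0$. The index $\kappa=|\{i:\tau_i<s\}|$ is a bounded stopping time, since $\{\kappa\le i\}=\{\tau_{i+1}\ge s\}\in\mathcal G_i$. Moreover, $Y_s-S_s$ is $\mathcal G_\kappa$-measurable and $\E[S_s\mid\mathcal G_\kappa]=0$. Thus $S_s=Y_s-\E[Y_s\mid\mathcal G_\kappa]$, and
\begin{equation}\label{eq:SY}
\E|S_s|\le2\,\E|Y_s|.
\end{equation}

All requests with $a\le\tau_i\le a+k-1$ are active in slot $a+k-1$, so there are at most $M/k$ of them. It follows that
\[
q_s:=\sum_{i:\,s\le\tau_i<\infty}|z|^{2(\tau_i-s)}\le\frac Mk\sum_{m\ge0}2^{-2m/15}\le\frac{12M}k.
\]
By \eqref{eq:phi}, $k^4q_s\le\sum_i|d_i|^2\le c_1k^3M$. Burkholder's inequality \cite{burk}, applied to real and imaginary parts, states that $\E|\sum_id_i|^4\le c_2\E(\sum_i|d_i|^2)^2$. Since $\E|S_s|^2=\E\sum_i|d_i|^2$, we obtain $\E|S_s|^4\le c_1c_2k^3M\,\E|S_s|^2$. H\"older's inequality $(\E|S_s|^2)^3\le(\E|S_s|)^2\,\E|S_s|^4$ now gives
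\begin{equation}\label{eq:Slower}
\E|S_s|\ge\frac{\E|S_s|^2}{\sqrt{c_1c_2k^3M}}\ge c_3k^2\sqrt{k/M}\;\E q_s.
\end{equation}

\paragraph{Step 4: conclusion.} We have $\sum_{s\in\mathbb Z}q_s=n/(1-|z|^2)$. Every completed request is marked, so $D\le240k^2n$. Sum \eqref{eq:Slower} over $s$ and apply \eqref{eq:SY} and \eqref{eq:Yupper}. Since $1-|z|^2\le2(1-|z|)$, we get
\[
MT-\E D\ge c_4\sqrt{k/M}\;\E D,
\]
where we may take $c_4\le1$. Hence $\E D\le MT(1-\frac{c_4}2\sqrt{k/M})\le(M-c\sqrt{ML})T$ for an absolute $c>0$. The expected workload arriving by $T$ is $\lambda\bar wT$, so $L^2\,\E N_T\ge(\lambda\bar w-M+c\sqrt{ML})T$ for every $T$. \qed

\subsection{Proof of Proposition \ref{prop:product}}
We start with properties that hold on every sample path.

\begin{lemma}\label{lem:safe}
Start Algorithm \ref{alg} from any ledger with $V-F\le H$, with any input satisfying Assumption \ref{as:size}. Then $V-F\le H$ and $V\le M$ always hold, and the algorithm is eviction-free. At most $M$ requests are activated in a slot. After $ML$ consecutive slots without tickets, the ledger is empty.
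\end{lemma}
\begin{proof}
The threshold is drawn so that $V-F\le h$. An entry changes only when the other entries have total charge at most $h$, and their charges stay the same. So $V-F\le h\le H$ after each change, and $V\le H+L=M$. Once all entries have been visited, each active request is charged exactly its memory in that slot. Hence $U_t\le M$, and at most $M$ entries have positive charge.

If the ledger is nonempty and there are no tickets, some entry passes the gate. Indeed, if none has passed before a largest entry is visited, then that entry passes. There are at most $M$ entries, and each is deleted after at most $L$ passes.
\end{proof}

The saturated ledger is thus a Markov chain on the finite set $\Omega_H$, where $\Omega_h=\{x:V(x)-F(x)\le h\}$. Write $P(x)=\Prob(\xi=x)$.

\paragraph{A fixed threshold.} Fix $h\in\{0,\dots,H\}$. We show that a slot with threshold $h$ preserves the measure $P\ind_{\Omega_h}$.

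Whether a ticket passes does not depend on the request it would receive. In the saturated system we may therefore give each ticket an independent pair $(l,o)\sim\nu$ in advance. We regard it as a triple $(l,o,0)$ of charge zero. The ordered ledger is then a list
\[
y=\big((l_1,o_1,j_1),\dots,(l_n,o_n,j_n)\big),\qquad0\le j_i\le o_i.
\]
If the ledger has law $P$, the counts of all triples, including those with $j=0$, are independent Poisson variables with means $b\nu(l,o)$. After uniform ordering, the list $y$ has probability
\begin{equation}\label{eq:mu}
\mu(y)=e^{-b(1+\E o)}\,\frac{b^n}{n!}\prod_{i=1}^n\nu(l_i,o_i).
\end{equation}
This does not depend on $j_1,\dots,j_n$. Let $\Lambda_h$ be the set of lists with $V-F\le h$. Tickets affect neither $V$ nor $F$, so adding them and ordering turns $P\ind_{\Omega_h}$ into $\mu\ind_{\Lambda_h}$.

On lists of length $n$, define $G_i$ as follows. If the entries other than the $i$th have total charge at most $h$, replace $j_i$ by $j_i+1$ modulo $o_i+1$. Otherwise do nothing. This is the algorithm's visit to entry $i$, with a deleted entry represented by $j_i=0$.

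The condition does not involve entry $i$, so $G_i$ is a bijection. By \eqref{eq:mu} it preserves $\mu$. It fixes each list outside $\Lambda_h$, because there $V-f_i\ge V-F>h$. It therefore permutes the lists of length $n$ in $\Lambda_h$. So the measure on these lists is $\mu\ind_{\Lambda_h}$ before and after each of the visits $G_1,\dots,G_n$. Finally, forgetting the order and removing the triples with $j=0$ returns $P\ind_{\Omega_h}$, as claimed.

We also count the passes under this measure. Fix a triple $(l,o,j)$. Consider the lists of length $n$ whose $i$th entry is this triple and whose other entries have total charge at most $h$. They all lie in $\Lambda_h$. By \eqref{eq:mu}, their mass is $b\nu(l,o)/n$ times the $\mu$-mass of the lists of length $n-1$ with $V\le h$. Sum over $i\le n$ and over $n$. The number of passes by entries $(l,o,j)$ in the slot has integral
\begin{equation}\label{eq:flow}
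b\,\nu(l,o)\,\Prob\big(V(\xi)\le h\big).
\end{equation}

\paragraph{The random threshold.} Let $\Gamma=\E(H+1-V(\xi)+F(\xi))^+$. The law \eqref{eq:pi} is $\pi=\Gamma^{-1}\sum_{h=0}^HP\ind_{\Omega_h}$. If $x\sim\pi$ and $h$ is drawn as in the algorithm, the pair $(x,h)$ has probability $\Gamma^{-1}P(x)\ind_{\Omega_h}(x)$. Each of these $H+1$ measures is preserved, so $\pi$ is stationary.

Since $\sum_{h=0}^H\Prob(V(\xi)\le h)=\E(H+1-V(\xi))^+$, formula \eqref{eq:flow} shows that entries $(l,o,j)$ pass at mean rate $\theta(b)\nu(l,o)$. Taking $j=0$ and summing over $(l,o)$ gives the activation rate $\theta(b)$.

The weight $g(x)=(H+1-V(x)+F(x))^+$ cannot increase when an entry is added. Write $\delta_{l,o,j}$ for a single entry. The Poisson identity gives
\[
\E_\pi x_{l,o,j}=\Gamma^{-1}\E[\xi_{l,o,j}\,g(\xi)]=\Gamma^{-1}b\nu(l,o)\,\E g(\xi+\delta_{l,o,j})\le b\nu(l,o).
\]
Comparing this with the rate $\theta(b)\nu(l,o)$ proves the last assertion of the proposition.

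\paragraph{Uniqueness.} By Lemma \ref{lem:safe}, from every state the ledger is empty after $ML$ slots with probability at least $e^{-bML}$. By Doeblin's coupling, the total variation distance to $\pi$ after $t$ slots is at most $(1-e^{-bML})^{\lfloor t/(ML)\rfloor}$. Thus $\pi$ is unique. \qed

\medskip
Summing the last bound over $t$, and using that each slot has at most $M$ activations, we obtain for every initial ledger of the saturated system
\begin{equation}\label{eq:mix}
\E[\text{activations in $T$ slots}]\ge\theta(b)T-M^2Le^{bML}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
We use the following form of the standard drift argument here and in the next proof.

\begin{lemma}\label{lem:drift}
Let $X_0=0$ and $X_{r+1}=X_r+A_r-D_r$. Suppose that $X_r$ is $\mathcal F_r$-measurable and $D_r\in[0,d]$ is $\mathcal F_{r+1}$-measurable, for a filtration $(\mathcal F_r)$. Let $x_0>0$ and $0<a\le d-1$, and suppose that $\E[D_r\mid\mathcal F_r]\ge a+1$ on $\{X_r\ge x_0\}$. Then
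\[
\E X_r\le\E\max_{0\le s\le r}\sum_{u=s}^{r-1}(A_u-a)+K,
\]
where $K<\infty$ depends only on $x_0$ and $d$.
\end{lemma}
\begin{proof}
Put $D'_u=D_u$ if $X_u\ge x_0$, and $D'_u=d$ otherwise. Considering the last $s\le r$ with $X_s<x_0$, we get
\[
X_r\le x_0+d+\max_{s\le r}\sum_{u=s}^{r-1}(A_u-a)+\max_{s\le r}\sum_{u=s}^{r-1}(a-D'_u).
\]
Each term $a-D'_u$ lies in an interval of length $d$ and has conditional mean at most $-1$. By the Azuma--Hoeffding inequality, a sum of $m$ consecutive terms is positive with probability at most $e^{-2m/d^2}$. Such a sum is at most $md$. So the last maximum has expectation at most $\sum_{m\ge1}md\,e^{-2m/d^2}<\infty$.
\end{proof}

Lemma \ref{lem:safe} shows that the algorithm is eviction-free. The algorithm takes requests in order and does not inspect those still waiting. Given its history, their lengths are therefore i.i.d.\ with law $\nu$. A slot that begins with at least $M$ waiting requests thus proceeds exactly as in the saturated system.

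\paragraph{Stability.} Let $\lambda<\theta(b)$, and choose $T$ with $(\theta(b)-\lambda)T\ge M^2Le^{bML}+2$. Let $X_r$ be the number of waiting requests after slot $rT$. Let $A_r$ and $D_r$ count the arrivals and the activations in the next $T$ slots. Let $\mathcal F_r$ be generated by the arrival counts, the coins and the lengths of the activated requests up to slot $rT$. On $\{X_r\ge MT\}$ the next $T$ slots proceed as in the saturated system, so \eqref{eq:mix} gives $\E[D_r\mid\mathcal F_r]\ge\lambda T+2$.

Apply Lemma \ref{lem:drift} with $a=\lambda T+1$ and $x_0=d=MT$. The variables $A_u-a$ are i.i.d.\ with mean $-1$ and finite variance. Kingman's inequality \cite{kingman} says that a random walk with increments of mean $-1$ and variance $v$ has expected supremum at most $v/2$. Hence $\sup_r\E X_r<\infty$. At most $M$ requests are active, and $\lambda T$ arrive on average in a block. So $\sup_t\E N_t<\infty$.

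\paragraph{Instability.} Let $\lambda>\theta(b)$. Run the saturated system from any ledger, and let $J_t$ be the number of arrivals minus the number of its activations in $t$ slots. The strong laws for i.i.d.\ variables and finite Markov chains give $J_t/t\to\lambda-\theta(b)>0$ almost surely. There are finitely many ledgers, so for some $q$ we have $\Prob(q+\inf_{t\ge0}J_t\ge M)\ge1/2$ from each of them. On this event, the actual system started with at least $q$ waiting requests agrees with the saturated system forever, and its queue grows linearly. The empty system reaches a queue of length at least $q$ with positive probability, for instance through a long stretch without tickets. Fatou's lemma gives $\liminf_t\E N_t/t>0$.

\paragraph{The explicit condition.} Put $y=\E(H+1-V(\xi))^+$. Then $y\ge H+1-b\bar w$. Since $F\le L$, the denominator in \eqref{eq:theta} is at most $y+L$. For $b\bar w\le M$ this gives
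\[
\frac{\theta(b)}b\ge1-\frac L{y+L}\ge1-\frac L{M+1-b\bar w},
\]
which is \eqref{eq:eff}. Finally, let $\eta=\sqrt{L/M}$ and $b=\lambda/(1-\eta)$. Condition \eqref{eq:main} says that $\lambda\bar w\le(1-\eta)^2M$, so $b\bar w\le(1-\eta)M$. Therefore
\[
\theta(b)\ge b\Big(1-\frac{\eta^2M}{\eta M+1}\Big)>b(1-\eta)=\lambda,
\]
and the algorithm is stable. \qed

\subsection{Proof of Theorem \ref{thm:arb}}
Let $\rho_0=M-\sqrt{ML}$. The policy uses positive integers $m$ and $T$, chosen below as functions of $M$ and $L$. It works in rounds of $T'=mL+T+ML$ slots. At the start of a round it puts the set $J$ of waiting requests in uniformly random order. Later arrivals wait for the next round. The round has three phases.
\begin{enumerate}
\item In $mL$ slots, serve the first $m$ requests of $J$ one at a time, and compute their mean workload $\hat w$. If $|J|<m$, serve all of $J$ and idle until the round ends.
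\item For $T$ slots, run Algorithm \ref{alg} on the rest of $J$ with $b=\rho_0/\hat w$.
\item For $ML$ slots, continue Algorithm \ref{alg} without tickets.
\end{enumerate}
By Lemma \ref{lem:safe}, the policy is eviction-free and each round ends with an empty ledger. A round serves at most $n_0=m+MT$ requests, so it completes workload at most $n_0L^2$.

\paragraph{A round with i.i.d.\ requests.} First replace the ordered set $J$ by an infinite i.i.d.\ sequence with an arbitrary law $\nu$ on $\{l+o\le L\}$. Put $\psi(\rho)=\rho\,(1-L/(M+1-\rho))$. The last computation of the preceding proof shows that $\psi(\rho_0)>R$. By continuity, there are $\delta>0$ and a neighborhood of $\rho_0$ in $(0,M)$ on which $\psi\ge R+2\delta$. Both depend only on $M$ and $L$.

Since $\hat w\ge1$, we have $b\le M$ and $|b\bar w-\rho_0|\le M|\hat w-\bar w|$. Also $\operatorname{Var}(\hat w)\le L^4/m$. By Chebyshev's inequality we can fix $m$, independently of $\nu$, so that $b\bar w$ lies in the neighborhood with probability at least $(R+\delta)/(R+2\delta)$. On this event $\bar w\theta(b)\ge\psi(b\bar w)$ by \eqref{eq:eff}. Hence $\E[\bar w\theta(b)]\ge R+\delta$.

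Condition on the first phase. Whether the $i$th remaining request is activated in the second phase is determined by the coins and the requests before it. The expected workload activated is therefore $\bar w$ times the expected number of activations. By \eqref{eq:mix}, the expected workload completed in the round is at least
\[
(R+\delta)T-M^2L^3e^{M^2L}.
\]
Fix $T$, independently of $\nu$, so large that this is at least $RT'+2$.

\paragraph{A round with an arbitrary backlog.} Now let $\nu$ be the empirical law of the lengths in $J$, and suppose that $|J|\ge n_0^3L^2$. The first $n_0$ requests in the random order are a sample without replacement. They can be coupled with $n_0$ independent uniform draws from $J$ so that the samples agree unless the independent draws contain a repetition. A repetition has probability at most $n_0^2/|J|$. Thus the expected workload completed differs from that in the i.i.d.\ case by at most $n_0L^2\cdot n_0^2/|J|\le1$. It is therefore at least $RT'+1$.

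\paragraph{Conclusion.} Let $X_r=W_{rT'}$, and let $A_r$ and $D_r$ be the workloads that arrive and are completed in the following round. Let $\mathcal F_r$ be generated by the coins of the first $r$ rounds. If $X_r\ge n_0^3L^4$, then $|J|\ge n_0^3L^2$. Lemma \ref{lem:drift} applies with $a=RT'$, $d=n_0L^2$ and $x_0=n_0^3L^4$, and gives $\E X_r\le Z_{rT'}+K$. For $rT'\le t<(r+1)T'$ we have
\[
W_t\le X_r+I(rT',t)\qquad\text{and}\qquad Z_t\ge Z_{rT'}+I(rT',t)-RT'.
\]
Hence $\E W_t\le Z_t+K+RT'$, and $K+RT'$ depends only on $M$ and $L$. \qed

\end{document}
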